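# On the Unbounded Conservatism of Polynomial-Size LMIs for Robust Positive and Bounded Realness with Interval Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-order robust design, stability and performance are often certified by positive and bounded realness of a transfer function with a fixed Hurwitz denominator. With $k$ interval parameters, exact linear matrix inequality (LMI) conditions are obtained by visiting all $2^k$ extreme models. This paper studies the price of avoiding them. We consider transfer functions of order $n$ whose numerator is affine in the parameters, and arbitrary LMIs, with any auxiliary variables, in which the numerator coefficients are decision variables. We prove that no family of such LMIs of size polynomial in $k$ and $n$ recovers the admissible uncertainty radius to within a constant factor. This holds for all denominators and frequency bands and needs no complexity assumption, although robust positive realness of a given model can be decided in polynomial time. We also give an explicit bound for factors close to one. For $n\ge 2k$, it shows that an exact LMI needs $\Theta(2^kn^2)$ variables, so vertex enumeration is optimal up to a constant. Both results extend to controller design for multi-input interval plants whose denominator is known, is stable, and divides the central polynomial.

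## I. Introduction

A controller of prescribed order often has to work for a plant whose parameters are known only to lie in intervals. A standard way to obtain a convex problem is to divide the closed-loop polynomials by a fixed Hurwitz polynomial, called the central polynomial [2], [3]. Stability then follows from positive realness, and performance on a frequency band follows from bounded realness. The generalized Kalman–Yakubovich–Popov (KYP) lemma [4] turns each requirement into an LMI. If $k$ parameters enter affinely, one LMI at each of the $2^k$ vertices gives an exact condition.

Much work has been devoted to reducing this cost. Kharitonov's rectangles leave four vertices per interval polynomial [5], and smaller vertex sets are known for interval matrices [6]. Ma, Zhu, Tomizuka and Lee [1] propose five LMIs with no vertices at all. Their stability condition is stated as necessary and sufficient, but it is only sufficient, because Petersen's lemma is not lossless for several uncertainties [7]. Section VI gives an example. The matrix cube theorem [8] supplies a polynomial-size relaxation that loses at most a factor $\pi/2$. That guarantee, however, is relative to the test with a common Lyapunov matrix, and not to the frequency-domain property. Parameter-dependent Lyapunov matrices and multipliers give hierarchies that become exact in the limit [9], [10]. It remains to ask whether some LMI of polynomial size is exact, or at least has bounded conservatism.

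The closest impossibility results concern lifts of convex sets [11]. Scheiderer [12] proved that certain convex sets have no LMI description, and Averkov [13] bounded the block sizes needed for sums of squares. Superpolynomial bounds are known for combinatorial problems [14], [15], and have recently been reported for perfect matching [16]. These works do not treat robust frequency-domain inequalities.

This paper answers both parts of the question negatively, for LMIs in which the numerator coefficients are decision variables.

1. For every factor $\vartheta$ and exponent $q$, and all orders $n\ge n_0(\vartheta,q)$, an LMI with conservatism at most $\vartheta$ needs at least of order $k^{q+1}$ variables (Theorem 7). Thus polynomial size and bounded conservatism are incompatible.
2. For $\vartheta=1+\epsilon$, an explicit bound gives an exponent of order $\epsilon^{-1/2}$ once $n$ is of that order (Theorem 3). For $\vartheta=1$ and $n\ge2k$, it matches vertex enumeration up to a constant factor (Theorem 4).

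The same bounds, with the controller order in place of $n$ and different constants, hold for the class of multi-input design problems in Section II.

Three ideas are borrowed. Rescaling a certificate at a generic point comes from [12], placing a small instance on random coordinates comes from [14], [17], and symmetrization comes from [18]. The main new ingredient is a family of polynomials whose positivity certificates must have high degree in the parameters, however large the robustness margin is.

Section II states the problems. Section III reduces an arbitrary LMI to a space of Gram matrices. Section IV treats small conservatism, and Section V proves the main theorem. Section VI gives examples, and Section VII concludes.

**Notations:** $\Sigma_k=\{-1,1\}^k$, and $\sigma_S=\prod_{i\in S}\sigma_i$. Functions on $\Sigma_k$ carry the inner product of the uniform distribution, for which the $\sigma_S$ form an orthonormal basis. A function $g$ has degree at most $q$ if its coefficients $\hat g(S)$ vanish for $|S|>q$. The imaginary unit is $j$, and $\succeq0$ means positive semidefinite.

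## II. Preliminaries

### A. Problem statement

Let $d_c$ be monic and Hurwitz of degree $n\ge2$, and let $\Omega\subset[0,\infty]$ be a closed interval with nonempty interior. For $k\ge1$, consider

$$G(s,\delta)=\frac{g_0(s)+\delta_1g_1(s)+\dots+\delta_kg_k(s)}{d_c(s)} .\tag{1}$$

The design vector $z$ collects the real coefficients of the $g_i$, which have degree at most $n$. Let $\vartheta\ge1$.

**Problem A (positive realness).** $\mathcal Z(\vartheta)$ is the set of $z$ such that $\operatorname{Re}G(j\omega,\delta)>0$ for all $\omega\in\Omega$ and $\|\delta\|_\infty\le\vartheta$.

**Problem B (bounded realness).** For a fixed $\rho>0$, $\mathcal Z(\vartheta)$ is defined in the same way by $|G(j\omega,\delta)|<\rho$.

**Problem C (controller design).** The plant is $[b_1\ \cdots\ b_p]/a$. Here $a$ is known, monic and Hurwitz of degree $n\ge1$, and each $b_l$ is an interval polynomial of degree less than $n$ with at least one uncertain coefficient. The controller is $[y_1\ \cdots\ y_p]^T/x$, with $x$ monic of degree $m\ge4$ and $\deg y_l\le m$. The central polynomial is $d_c=ae$, where $e$ is any monic Hurwitz polynomial of degree $m$. Now $\mathcal Z(\vartheta)$ is the set of $z=(x,y)$ for which $(ax+\sum b_ly_l)/d_c$ has positive real part at all frequencies and for all plants, after the interval radii are multiplied by $\vartheta$.

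To define $k$ in Problem C, let $b_l^c$ be the center of $b_l$ and $\varrho_{lh}$ the radius of its coefficient of $s^h$. Take the even and odd parts of the polynomials $\sum_h(-1)^{\lfloor h/2\rfloor}\varrho_{lh}s^h$. List the nonzero ones as $r_1,\dots,r_k$, with $r_i$ belonging to input $l(i)$, so that $p\le k\le2p$. They generate Kharitonov's rectangles, and the requirement is therefore

$$\operatorname{Re}\frac{ax+\sum_lb_l^cy_l+\sum_i\delta_ir_iy_{l(i)}}{d_c}(j\omega)>0,\qquad \omega\ge0,\ \|\delta\|_\infty\le\vartheta.\tag{2}$$

An *LMI condition with $N$ variables* is a finite system of strict or nonstrict LMIs in $(z,u)$, where $u$ is auxiliary and $(z,u)$ ranges over a real affine space of dimension $N$. Hermitian LMIs are written in real form. Let $\mathcal S$ be the projection of the feasible set onto $z$. The condition has *conservatism at most $\vartheta$* if

$$\mathcal Z(\vartheta)\subset\mathcal S\subset\overline{\mathcal Z(1)}.\tag{3}$$

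It is *exact* if (3) holds with $\vartheta=1$.

**Remark 1.** The number and sizes of the LMIs are unrestricted. Their coefficients may depend in any way on $d_c$, $\Omega$, $\rho$ and the plant. The essential assumption is that $z$ enters affinely, as it does in [1]–[3]. Nonlinear reparametrizations and iterative algorithms are not covered.

### B. Polynomial characterization

For a Hurwitz polynomial $d$, the formula

$$f(\omega^2)=\operatorname{Re}[g(j\omega)d(-j\omega)]\tag{4}$$

defines a linear bijection $g\mapsto f$ of the real polynomials of degree at most $\deg d$. Indeed, $f=0$ gives $g(s)d(-s)=-g(-s)d(s)$. Then $g$ is a constant multiple of $d$, and the constant must be zero.

**Remark 2.** Let $f_i$ correspond to $g_i$. Problem A asks for $f_0>\vartheta\sum_{i\ge1}|f_i|$ on the band, and for the same inequality between the coefficients of $t^n$ if $\infty\in\Omega$. The roots of the nonzero $f_i$, $i\ge1$, cut the band into at most $kn+1$ pieces, with one worst vertex on each. For given rational data, root isolation and Sturm's theorem therefore decide membership in polynomial time.

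Throughout the paper,

$$\nu=\lfloor n/2\rfloor\ \text{ in Problems A and B},\qquad \nu=\lfloor m/4\rfloor\ \text{ in Problem C}.$$

A *test polynomial* is a polynomial $F(\tau,\delta)$ with the following properties:

- it is affine in $\delta$ and has degree at most $2\nu$ in $\tau$;
- its coefficient of $\tau^{2\nu}$ does not depend on $\delta$;
- it is nonnegative on $\mathbb R\times[-\vartheta,\vartheta]^k$.

It is *strict* if it is positive on that set and monic of degree $2\nu$.

A *Gram family* of a polynomial $F$ is a family of matrices $Q(\sigma)\succeq0$, $\sigma\in\Sigma_k$, with

$$F(\tau,\sigma)=\sum_{h,h'\ge0}Q_{hh'}(\sigma)\tau^{h+h'}.$$

Equivalently, $F(\tau,\sigma)=\|W(\tau,\sigma)\|^2$ for a vector polynomial $W$ in $\tau$ whose coefficients have Gram matrix $Q(\sigma)$. Entries with an index above $\frac12\deg_\tau F$ vanish. Integration over $\tau\in[-1,1]$ bounds $Q$ in terms of $F$, so the Gram families of $F$ form a compact set.

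If $\mathcal E$ is a space of functions on $\Sigma_k$ with orthogonal projection $\Pi$, then

$$\sum_S\|\Pi\sigma_S\|^2=\dim\mathcal E,\qquad |\hat g(S)|\le\|g\|\,\|\Pi\sigma_S\|\quad(g\in\mathcal E).\tag{5}$$

### C. Lemmas used later

**Lemma 1.** For a feasible LMI condition with $N$ variables, there are matrices $M(z,u)\succeq0$, defined at the feasible points and spanning a space of dimension at most $N+1$, with the following property. Let $\phi_t$, for $t$ in an interval, be affine functions of $z$ that are nonnegative on $\mathcal S$ and have coefficients rational in $t$. Then there is a matrix function $R(t)$, analytic outside a finite set, such that at all feasible points

$$\phi_t(z)=\operatorname{tr}\big[R(t)^TM(z,u)R(t)\big].\tag{6}$$

**Proof of Lemma 1:** Make all inequalities nonstrict and collect them as $M_0\succeq0$. This replaces the feasible set by its closure $\mathcal F$. The kernel of $M_0$ at a relative interior point of $\mathcal F$ lies in its kernel at every point of $\mathcal F$. Restrict to the affine hull of $\mathcal F$ and remove this kernel. The result is a strictly feasible LMI $M_1\succeq0$ describing $\mathcal F$.

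Conic duality gives $\phi_t=\operatorname{tr}(ZM_1)+c$ with $Z\succeq0$ and $c\ge0$. Thus (6) is solvable for each $t$ with $M=\operatorname{diag}(M_1,1)$. The set of solutions $(t,R)$ is semialgebraic, so it has a semialgebraic selection. A semialgebraic function of one variable is analytic outside a finite set [19]. ∎

If the LMIs have $r$ rows in total, the span in Lemma 1 also has dimension at most $r(r+1)/2+1$. Every lower bound below therefore holds with $r(r+1)/2$ in place of $N$ as well.

**Lemma 2.** Let $\mathcal V$ be a finite-dimensional space of vector-valued analytic germs at the origin. It has a basis $v_a$, with integers $e_a$, such that $v_a^\epsilon(\zeta)=\epsilon^{-e_a}v_a(\epsilon\zeta)$ converge as $\epsilon\to0$, uniformly on compact sets, to linearly independent polynomials $v_a^0$.

**Proof of Lemma 2:** Choose a basis adapted to the filtration by order of vanishing, and let $e_a$ be the order of $v_a$. The limits are the lowest homogeneous parts. Those of equal degree are independent by the choice of basis. ∎

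The span of the $v_a^0$ is denoted by $\mathcal V^0$.

## III. Characterization of LMI conditions via Gram families

We first show that each problem reproduces every strict test polynomial in a small window around any frequency of some interval.

**Theorem 1.** In each of Problems A–C there are an open interval $I$ and affine functions $\phi_{t,\sigma}(z)$, $t\in I$, $\sigma\in\Sigma_k$, which are nonnegative on $\mathcal Z(1)$, have coefficients rational in $t$, and satisfy the following. For every $t_0\in I$ and every strict test polynomial $F$, there are $z_\epsilon\in\mathcal Z(\vartheta)$ and $\kappa_\epsilon>0$ such that

$$\kappa_\epsilon\,\phi_{t_0+\epsilon\tau,\sigma}(z_\epsilon)\to F(\tau,\sigma)\quad\text{as }\epsilon\downarrow0,\ \text{uniformly for }|\tau|\le1.\tag{7}$$

**Proof of Theorem 1:** Write $t=\omega^2$. In Problems A and B, let $I$ be the interior of the band in this variable. By (4), there is an $H$ of the form (1) with

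$$|d_c(j\omega)|^2\operatorname{Re}H(j\omega,\delta)=F\Big(\frac{t-t_0}{\epsilon},\delta\Big)(1+t)^{n-2\nu}.$$

Its real part is positive on the compact set $[0,\infty]\times[-\vartheta,\vartheta]^k$.

For Problem A, use $\phi=|d_c|^2\operatorname{Re}G$ and choose $z_\epsilon$ so that $G=H$. For Problem B, use $\phi=|d_c|^2(\rho-\operatorname{Re}G)$ and choose $G=\rho(1-\eta H)$, which satisfies $|G|<\rho$ for small $\eta>0$. In both cases (7) follows.

For Problem C, let $I=(0,\infty)$ and let $\phi_{t,\delta}=\phi_0+\sum\delta_i\phi_i$ be the left side of (2). It is linear in $(x,y)$ and bounded in $t\ge0$. By (4) with $d=e$, there is a monic $x^*$ of degree $m$ such that $z^*=(x^*,0)$ gives

$$\phi_{t,\delta}(z^*)=(t-t_0)^{2\nu}\psi(t),\qquad \psi(t)=\frac{(1+t)^{m-2\nu}}{|e(j\omega)|^2}.$$

A real polynomial of degree less than $4\nu\le m$ can have arbitrary complex Taylor coefficients of orders below $2\nu$ at $j\sqrt{t_0}$. On the positive imaginary axis the even $r_i$ are real and the odd ones imaginary, and none vanishes. Hence the Taylor coefficients at $t_0$ of $\phi_1,\dots,\phi_k$, of orders below $2\nu$, can be prescribed by choosing $y$. Those of $\phi_0$ can then be prescribed by choosing $x$.

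Write $F=\tau^{2\nu}+\sum_{h<2\nu}F_h(\delta)\tau^h$. Choose $z_h$, with all components of degree less than $m$, so that near $t_0$

$$\phi_{t,\delta}(z_h)=\psi(t)F_h(\delta)(t-t_0)^h+O\big((t-t_0)^{2\nu}\big).$$

The remainder divided by $\psi(t)(t-t_0)^{2\nu}$ is bounded on all of $[0,\infty)$, because this divisor tends to $1$ at infinity. For $z_\epsilon=z^*+\sum_h\epsilon^{2\nu-h}z_h$ we obtain, uniformly in $t\ge0$ and $\|\delta\|_\infty\le\vartheta$,

$$\phi_{t,\delta}(z_\epsilon)=\psi(t)\,\epsilon^{2\nu}\big[F(\tau,\delta)+O(\epsilon)\tau^{2\nu}\big],\qquad \tau=\frac{t-t_0}\epsilon.$$

Since $F/(1+\tau^{2\nu})$ has a positive lower bound, $z_\epsilon\in\mathcal Z(\vartheta)$ for small $\epsilon$, and (7) holds. ∎

**Theorem 2.** Suppose an LMI condition for Problem A, B or C has $N$ variables and conservatism at most $\vartheta$. Then there is a linear space $\mathcal Q$ of matrix functions on $\Sigma_k$, with $\dim\mathcal Q\le N+1$, that contains a Gram family of every test polynomial.

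**Proof of Theorem 2:** Apply Lemma 1 to $\phi_{t,\sigma}$ for each $\sigma$. Fix $t_0\in I$ at which all the resulting $R_\sigma$ are analytic. Each feasible point defines a germ $\mathcal K$ with components

$$\mathcal K_\sigma(\zeta,\zeta')=\operatorname{tr}\big[R_\sigma(t_0+\zeta)^TM(z,u)R_\sigma(t_0+\zeta')\big].$$

These germs span a space $\mathcal U$ of dimension at most $N+1$. Let $\mathcal V$ be the space of germs $\big(R_\sigma(t_0+\zeta)^Tb\big)_\sigma$, where $b$ is a constant vector. Apply Lemma 2 to both spaces.

Let $F$ be strict. By (3), the $z_\epsilon$ of Theorem 1 extends to a feasible point. Take its germ and put $\mathcal K^\epsilon(\tau,\tau')=\kappa_\epsilon\mathcal K(\epsilon\tau,\epsilon\tau')$. Since $M$ is a sum of matrices $bb^T$, there is $B^\epsilon\succeq0$ with

$$\mathcal K^\epsilon_\sigma(\tau,\tau')=\sum_{a,a'}B^\epsilon_{aa'}\big\langle v_a^\epsilon(\tau)_\sigma,\,v_{a'}^\epsilon(\tau')_\sigma\big\rangle .$$

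Set $\tau'=\tau$, sum over $\sigma$ and integrate over $[-1,1]$. The left side stays bounded by (7). The right side is the trace of $B^\epsilon$ times the Gram matrix of the $v_a^\epsilon$, which has a positive definite limit. Hence $B^\epsilon$ is bounded.

Along a subsequence, $\mathcal K_\sigma^\epsilon$ therefore converges uniformly on $[-1,1]^2$ to $\langle W(\tau,\sigma),W(\tau',\sigma)\rangle$, where $W$ is a vector polynomial in $\tau$. By (7), $\|W\|^2=F$, so $\deg W\le\nu$. The coefficient matrices of the limit form a Gram family of $F$.

Each $\mathcal K^\epsilon$ is also a combination of the rescaled basis of $\mathcal U$. That basis has independent limits, so the limit of $\mathcal K^\epsilon$ lies in $\mathcal U^0$. Let $\mathcal Q$ consist of the coefficient matrices of those elements of $\mathcal U^0$ that have degree at most $\nu$ in each variable. This space does not depend on $F$.

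Finally, for any test polynomial $F$ and $\eta>0$, the polynomial $F+\eta(1+\tau^{2\nu})$ is a positive multiple of a strict one. Its Gram families stay bounded as $\eta\to0$, and $\mathcal Q$ is closed. ∎

## IV. Exact and nearly exact conditions

**Theorem 3.** Suppose an LMI condition for Problem A, B or C has $N$ variables and conservatism at most $\vartheta$. Let $\alpha=\arccos(1/\vartheta)$. Then

$$N+1\ \ge\sum_{\substack{0\le h\le\min(k,\nu)\\ h\alpha\le\pi/2}}\binom{\nu-h+2}{2}\binom kh\cos^2(h\alpha).\tag{8}$$

**Proof of Theorem 3:** Fix $0\le l\le l'\le\nu$. Consider the elements of $\mathcal Q$ whose entries vanish unless both indices lie in $[l,l']$. Let $\mathcal E_{ll'}$ be the space of their $(l,l')$ entries. We claim that

$$\dim\mathcal Q\ge\sum_{l\le l'}\dim\mathcal E_{ll'}.\tag{9}$$

To see this, lift a basis of each $\mathcal E_{ll'}$ to such elements. In a nontrivial linear relation among the lifts, take a longest interval $[l,l']$ that occurs. No other interval that occurs contributes to the entry $(l,l')$, which is a contradiction.

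Now let $S$ satisfy $|S|\le l'-l$ and $|S|\alpha\le\pi/2$. Let $c_{l+1},\dots,c_{l'}$ be the functions $\delta_i/\vartheta$, $i\in S$, followed by ones. For $0<\gamma<1$ put $p_h=\gamma^{h^2}\tau^h$ and

$$F=(1+4\gamma)\sum_{h=l}^{l'}p_h^2+2\sum_{h=l+1}^{l'}c_hp_{h-1}p_h.$$

Successive ratios $|p_h/p_{h-1}|$ differ by the factor $\gamma^2$, so at most one lies in $(\gamma,1/\gamma)$. For that index, use $2|p_{h-1}p_h|\le p_{h-1}^2+p_h^2$. For all others, $2|p_{h-1}p_h|\le2\gamma(p_{h-1}^2+p_h^2)$. Thus $F$ is a test polynomial.

Take a Gram family of $F$ in $\mathcal Q$ and write $W=\sum_hp_hZ_h(\sigma)$. The lowest and highest powers of $\tau$ show that $Z_h=0$ outside $[l,l']$. Comparing the other coefficients gives

$$\|Z_h\|^2+2\sum_{i\ge1}\gamma^{2i^2}\langle Z_{h-i},Z_{h+i}\rangle=1+4\gamma,$$

$$\langle Z_{h-1},Z_h\rangle+\sum_{i\ge1}\gamma^{2i(i+1)}\langle Z_{h-1-i},Z_{h+i}\rangle=c_h(\sigma).$$

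The first identity, applied to the longest $Z_h$, shows that the vectors are bounded as $\gamma\to0$. Along a subsequence they tend to unit vectors with $\langle Z_{h-1},Z_h\rangle=c_h(\sigma)$. The limit function $g=\langle Z_l,Z_{l'}\rangle$ belongs to $\mathcal E_{ll'}$, and $|g|\le1$.

Multiply each $Z_h$ by the product of the signs of $c_{l+1},\dots,c_h$. Consecutive vectors then form the angle $\alpha$ in $|S|$ places and coincide elsewhere. The triangle inequality for angles gives $\sigma_S\,g(\sigma)\ge\cos(|S|\alpha)$ for every $\sigma$.

By (5), $\dim\mathcal E_{ll'}\ge\sum_S\cos^2(|S|\alpha)$, summed over the sets considered. There are $\binom{\nu-h+2}2$ pairs with $l'-l\ge h$, so (9) gives (8). ∎

**Theorem 4.** Let $N^*$ be the least number of variables of an exact LMI condition. In Problem A with $n\ge2k$,

$$\frac{2^k(n+2)^2}{32}-1\ \le\ N^*\ \le\ \frac{2^k(n+2)^2}{4}.$$

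In Problem B with $n\ge2k$, $N^*=\Theta(2^kn^2)$. In Problem C with $m\ge\max(n,4k)$, $N^*=\Theta(2^km^2)$. The constants are absolute.

**Proof of Theorem 4:** In each case $\nu\ge k$ and $\alpha=0$. Jensen's inequality in (8) gives

$$N^*+1\ge2^{k-1}(\nu+1-k/2)^2.$$

The last bracket is at least $(n+2)/4$ in Problems A and B, and at least $m/8$ in Problem C.

For the upper bound in Problem A, use the Markov–Lukács theorem [20]. It describes the polynomials of degree at most $n$ that are nonnegative on an interval or half-line by two positive semidefinite matrices, of orders $\lfloor n/2\rfloor+1$ and $\lceil n/2\rceil$. These have at most $(n+2)^2/4$ free entries. Apply it at every vertex. The matrices determine $z$, so no further variable is needed.

In Problems B and C, apply the KYP lemma or its generalization [4] at each $\delta\in\Sigma_k$. ∎

## V. Conditions with bounded conservatism

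The exponent in (8) decreases as $\vartheta$ grows, so a large factor requires a different construction. It rests on the following algebraic fact. A *word* is a nonempty finite sequence $w=(w_0,w_1,\dots)$ of *letters* from $Y=[-\frac13,\frac13]$.

**Theorem 5.** Let $q\ge1$ and $\lambda\ne0$. One cannot assign to every word $w$ a matrix $\Gamma(w)\succeq0$, indexed by the positions of $w$, so that:

(i) $\Gamma(w)_{aa}=1+2\lambda w_a$;

(ii) for each fixed length, the entries are polynomials of degree at most $q$ in the letters;

(iii) doubling a letter in place duplicates its row and column and changes nothing else.

**Proof of Theorem 5:** Suppose that $\Gamma$ exists. By (i), all its entries are uniformly bounded. For a letter $\mu$ and possibly empty sequences $w',u,w''$, consider

$$w^{(h)}=w'\,\mu\,(u\,\mu)^h\,w'',\qquad h\ge0.$$

Let $A_h$ be the submatrix of $\Gamma(w^{(h)})$ on the positions of $w'$, the first displayed $\mu$, the last displayed $\mu$, and $w''$. For $h=0$ the position of $\mu$ is listed twice.

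In $w^{(H)}$, replace the $i$th copy of $u$ by $\beta_iu+(1-\beta_i)(\mu,\dots,\mu)$, where $\beta\in[0,1]^H$. By (ii), the submatrix is a polynomial of degree at most $q$ in $\beta$. By (iii), it equals $A_{\beta_1+\dots+\beta_H}$ for $\beta\in\{0,1\}^H$. Its mixed differences in $q+1$ distinct coordinates vanish. Since $H$ is arbitrary, all differences of order $q+1$ of the sequence $A_h$ vanish. So $A_h$ is a bounded polynomial in $h$, and $A_1=A_0$. This has two consequences:

(a) positions that carry equal letters have equal rows, because their $2\times2$ submatrix has four equal entries;

(b) inserting $u\mu$ after a letter $\mu$ does not change the entries between the old positions.

Take $w=(w_0,\dots,w_{2q})$ with distinct letters, and consider the word $(w,\mu,w_{2q})$. By (b), its leading block is $\Gamma(w)$. Its entry between position $a$ and the position of $\mu$ is a polynomial $\pi_a(\mu)$ of degree at most $q$. By (a), $\pi_a(w_b)=\Gamma(w)_{ab}$.

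Hence the range of $\Gamma(w)$ lies in that of the Vandermonde matrix $V=[w_b^h]$, $0\le h\le q$. It follows that $\Gamma(w)=VBV^T$ with $B\succeq0$. The nonnegative polynomial $\sum B_{hh'}\mu^{h+h'}$ has degree at most $2q$ and equals $1+2\lambda\mu$ at $2q+1$ points. It therefore equals $1+2\lambda\mu$ on all of $\mathbb R$, which is impossible. ∎

**Theorem 6.** For every integer $q\ge1$ and every $\vartheta\ge1$, there are an integer $T$ and a polynomial $F(\tau,\delta)$, affine in $\delta\in\mathbb R^T$ and nonnegative on $\mathbb R\times[-\vartheta,\vartheta]^T$, that has no Gram family of degree at most $q$ on $\Sigma_T$.

**Proof of Theorem 6:** Suppose that every such polynomial has a Gram family of degree at most $q$. Put $\lambda=1/(10\vartheta)$. We construct the matrices excluded by Theorem 5.

*Step 1: A tree of weights.* We use the classical double-or-nothing martingale. Fix $L\ge1$ and $T=L^24^L$, and start with weights $c_i=1/T$. In each of $L$ rounds, for $i=1,\dots,T$ in turn, draw an independent fair sign $\xi$ and replace $c_i$ by $(1+\xi)c_i$.

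A *node* $v=(\xi_1,\dots,\xi_{|v|})$ is a sequence of at most $LT$ signs. If $|v|<LT$, let $i(v)$ be the next index to be played and $\theta_v$ its current weight. Call $v$ *active* if $|v|<LT$ and $\theta_v>0$. Along every play,

$$\sum\theta_v^2\le LT\,(2^L/T)^2=1/L.\tag{10}$$

Let $\bar c_v$ be the weight vector at $v$, frozen from the first time that the total weight exceeds $2$. Then $\|\bar c_v\|_1\le4$. The total weight is a martingale started at $1$. By (10) and Kolmogorov's inequality, freezing has probability at most $1/L$.

Put $\ell_v(\delta)=\lambda\delta_{i(v)}$ if the weights are not frozen at $v$, and $\ell_v=0$ otherwise. For a child $v\xi$,

$$\lambda\,\bar c_{v\xi}\cdot\delta=\lambda\,\bar c_v\cdot\delta+\xi\theta_v\ell_v(\delta).\tag{11}$$

*Step 2: A polynomial that encodes the tree.* For small $\gamma>0$, define

$$s_v=\sum_{h=1}^{|v|}\xi_h\gamma^h,\qquad J_v=\big\{\tau:|\tau-s_v|\le\gamma^{|v|+1/2}\big\}.$$

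The two intervals $J_{v\xi}$ are disjoint, lie in $J_v$, and omit $s_v$. For active $v$, put

$$p_v(\tau)=\frac{\theta_v\gamma^{|v|+1}}{\tau-s_v}.$$

With $L$ fixed and $\gamma\to0$,

$$p_v=\xi\theta_v+O(\sqrt\gamma)\ \text{ on }J_{v\xi},\qquad p_v=O(\sqrt\gamma)\ \text{ outside }J_v.\tag{12}$$

Define

$$\Phi(\tau,\delta)=1+2\lambda\,\bar c_\emptyset\cdot\delta+\sum_{v\text{ active}}\big(2\ell_v(\delta)p_v+p_v^2\big).$$

Let $\tau$ be a real number that is not a pole. The nodes whose intervals contain $\tau$ form a path from the root. Let $v$ be its last node, or the root if there is none. By (11) and (12), the first two terms and the terms of all nodes other than $v$ sum to at least $1+2\lambda\bar c_v\cdot\delta-O(\sqrt\gamma)$. The term of $v$, if present, is at least $-\ell_v^2$. For $\|\delta\|_\infty\le\vartheta$ this gives

$$\Phi\ge1-0.8-0.01-O(\sqrt\gamma)>0.$$

Thus $F=\Phi\prod_{v\text{ active}}(\tau-s_v)^2$ is nonnegative, and by assumption it has a Gram family of degree at most $q$.

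*Step 3: Vectors on the tree.* Divide the corresponding $W$ by $\prod(\tau-s_v)$ and expand in partial fractions. For $\sigma\in\Sigma_T$,

$$\Phi(\tau,\sigma)=\Big\|Z_*(\sigma)+\sum_{v\text{ active}}p_v(\tau)Z_v(\sigma)\Big\|^2 .$$

The change of basis does not depend on $\sigma$, so all inner products of these vectors have degree at most $q$. Comparing the values at infinity and the singular parts at $s_v$ gives

$$\|Z_*\|^2=1+2\lambda\bar c_\emptyset\cdot\sigma,\qquad\|Z_v\|=1,\qquad\Big\langle Z_v,\;Z_*+\sum_{v'\ne v}p_{v'}(s_v)Z_{v'}\Big\rangle=\ell_v(\sigma).$$

Let $\gamma\to0$ along a subsequence on which the vectors converge. The degree bound persists. With the limit vectors, define

$$X_\emptyset=Z_*,\qquad X_{v\xi}=X_v+\xi\theta_vZ_v,$$

where the increment is zero if $v$ is not active. By (12), $\langle Z_v,X_v\rangle=\ell_v(\sigma)$. Then (10) and (11) give

$$0\le\|X_v\|^2-(1+2\lambda\bar c_v\cdot\sigma)\le1/L.\tag{13}$$

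In particular, $\|X_v\|^2\le3$.

*Step 4: A vertex correlated with the play.* Let $\boldsymbol\mu=(\mu_0,\dots,\mu_L)\in Y^{L+1}$. Draw the play at random. Given the play, draw the $\sigma_i\in\{-1,1\}$ independently, with the following means:

- $2\mu_{l-1}-\mu_l$, if the weight $c_i$ first becomes zero in round $l$;
- $\mu_L$, if it never becomes zero.

These means lie in $[-1,1]$. By downward induction on $l$, the mean of $\sigma_i$, given only that $c_i$ survives $l$ rounds, is $\mu_l$.

Let $X^{(l)}$ be the vector $X_v(\sigma)$ at the node reached after $l$ rounds, and put

$$\Gamma^L_{ll'}(\boldsymbol\mu)=\mathbb E\big\langle X^{(l)},X^{(l')}\big\rangle .$$

This matrix is positive semidefinite, with entries bounded by $3$. For a fixed play, the expectation of $\sigma_S$ is a product of $|S|$ linear functions of $\boldsymbol\mu$. Hence the entries have degree at most $q$ in $\boldsymbol\mu$.

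The unfrozen weights $c$ after $l$ rounds satisfy $\mathbb E[c\cdot\sigma]=\mu_l$ and $\mathbb E\|c\|_1^2\le2$. By (13), the bound on the freezing probability, and the Cauchy–Schwarz inequality,

$$\Gamma^L_{ll}=1+2\lambda\mu_l+O(L^{-1/2}).\tag{14}$$

Suppose now that $\mu_{l-1}=\mu_l$ and that $c_i$ has survived $l-1$ rounds. Then $\sigma_i$ has mean $\mu_l$ whichever sign index $i$ receives in round $l$, so that sign is independent of $\sigma_i$. The data of different indices are independent. The sign therefore remains fair when conditioned on all of $\sigma$ and all earlier signs. Consequently the increments $\xi\theta_vZ_v(\sigma)$ in round $l$ are martingale differences, and (10) yields

$$\mathbb E\big\|X^{(l')}-X^{(l)}\big\|^2\le1/L\quad\text{whenever }\mu_l=\mu_{l+1}=\dots=\mu_{l'}.\tag{15}$$

*Step 5: Passage to words.* Take a word $w=(w_0,\dots,w_h)$ and integers $0=l_0<l_1<\dots<l_h\le L$. Put $\mu_l=w_a$ for $l_a\le l<l_{a+1}$, where $l_{h+1}=L+1$. Define

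$$\Gamma(w)_{ab}=\lim_{l_1}\cdots\lim_{l_h}\lim_L\ \Gamma^L_{l_al_b}(\boldsymbol\mu),$$

with all limits taken along one fixed nonprincipal ultrafilter on the positive integers. They exist because the entries are bounded. They preserve positive semidefiniteness and the degree bound, which gives (ii). Property (i) follows from (14).

If $w_{a-1}=w_a$, then (15) shows that rows $a-1$ and $a$ agree. Moreover, $\boldsymbol\mu$ does not then depend on $l_a$. For entries outside row and column $a$, the limit over $l_a$ can thus be omitted, and what remains is the matrix of the word with $w_a$ deleted. This gives (iii) and contradicts Theorem 5. ∎

We can now prove the main result.

**Theorem 7.** For every integer $q\ge1$ and every $\vartheta\ge1$, there are $\nu_0$ and $c>0$, depending only on $q$ and $\vartheta$, with the following property. In Problem A, B or C with $\nu\ge\nu_0$, every LMI condition with $N$ variables and conservatism at most $\vartheta$ satisfies

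$$N+1\ge c\,k^{q+1}.\tag{16}$$

In particular, LMI conditions given for all $k$ and all orders cannot have both bounded conservatism and a polynomially bounded number of variables, or of rows.

**Proof of Theorem 7:** Take $F$ and $T$ from Theorem 6, and choose $\nu_0$ with $\deg_\tau F\le2\nu_0-2$. The Gram families of $F$ have order at most $\nu_0$ and form a compact set. Hence there are $B,\eta>0$ such that each of them has entries bounded by $B$ and satisfies

$$\sum_{h,h'}\ \sum_{|S|>q}\hat Q_{hh'}(S)^2\ge\eta.\tag{17}$$

Assume $k\ge T$. Let $\mathcal E$ be the span of all entries with indices below $\nu_0$ of the elements of the space $\mathcal Q$ in Theorem 2. Then $\dim\mathcal E\le\nu_0^2(N+1)$.

A uniformly random $T$-element subset of $\{1,\dots,k\}$ contains a given set $S$ with probability at most $(T/k)^{|S|}$. By (5), some such subset $A$ satisfies

$$\sum_{S\subset A,\ |S|>q}\|\Pi\sigma_S\|^2\le(T/k)^{q+1}\nu_0^2(N+1).$$

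Let $F$ depend on the parameters indexed by $A$. It is then a test polynomial, so it has a Gram family in $\mathcal Q$, whose entries are again bounded by $B$. Average this family over the coordinates outside $A$. The result is a Gram family of $F$ on $\Sigma_T$ with the same Fourier coefficients for $S\subset A$. By (5) and (17),

$$\eta\le B^2\nu_0^4\,(T/k)^{q+1}(N+1).$$

This proves (16) for $k\ge T$. Requiring also $c\le T^{-q-1}$ covers $k<T$.

For the last assertion, take $q$ at least the degree of the polynomial bound, or twice that degree in the case of rows. Fix an order with $\nu\ge\nu_0$ and let $k\to\infty$. ∎

**Remark 3.** Theorem 7 applies to Lyapunov matrices and multipliers of any fixed total degree in $\delta$ and of polynomial dimensions. Their conservatism is unbounded even if the resulting inequalities are imposed at all $2^k$ vertices, because additional constraints add no variables.

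**Remark 4.** The proof gives no explicit value of $\nu_0$, and hence no rate at which the conservatism grows. In Problem C the obstruction comes from the number of uncertain inputs, and it is already present for the plants $[b_1\ \cdots\ b_p]/(s+1)$ with interval gains. For a single-input interval plant as in [1], Kharitonov's rectangles give an exact positive realness condition with 16 vertices.

## VI. Illustrative examples

Consider first the plant $1/(s^2+0.1s+0.5\delta)$ with $|\delta|\le1$, the controller $K=1$, and $d_c=(s+1)^2$. At $\delta=-1$ and $\delta=1$, the map (4) sends the closed-loop polynomial to

$$t^2-1.3t+0.5\qquad\text{and}\qquad t^2-2.3t+1.5.$$

Both have negative discriminant. The loop is therefore robustly stable, and $d_c$ certifies this by positive realness.

Now take the Schur complement in the LMI of [1, Theorem 3], and evaluate the quadratic form at the vector with components $(j\omega I-A_{sn})^{-1}B_{sn}$ and $1$. The Lyapunov term vanishes. With $G_{sn}=(s^2+0.1s+1)/d_c$, feasibility would give some $\varepsilon>0$ with

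$$2\operatorname{Re}G_{sn}(j\omega)>\frac\varepsilon4+\frac1{\varepsilon|d_c(j\omega)|^2}\ge\frac1{|d_c(j\omega)|}.$$

At $\omega=1$ this reads $0.1>0.5$. That LMI is thus infeasible.

Next, consider Problem A with $k=100$ and $n=20$, and allow a loss of one percent, so that $\vartheta=1.01$ and $\alpha\approx0.1408$. The three largest terms of (8) are as follows.

| $h$ | 8 | 9 | 10 |
|---|---|---|---|
| Term of (8) | $2.06\times10^{11}$ | $5.09\times10^{11}$ | $4.53\times10^{11}$ |

Every LMI condition of this accuracy has more than $10^{12}$ variables. By Remark 2, any one design can be checked exactly on at most 2001 vertices.

## VII. Conclusion

For robust positive and bounded realness with affine interval parameters, polynomial-size LMIs in the numerator coefficients cannot have conservatism bounded independently of the order and the number of parameters. For $n\ge2k$, exact LMIs need as many variables as vertex enumeration, up to a constant factor. Both conclusions extend to the multi-input design problems considered here. Two questions remain open: how fast the conservatism of the best polynomial-size LMIs grows, and whether quasi-polynomial size is enough for a constant factor.
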